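\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mstar}{m_\star}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}

\title{Exact Losses for Successor States:\\ A Threshold at $\gamma=1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning of successor states follows a moving target, and
is in general a gradient descent only for reversible processes. We ask whether
successor states minimize some fixed loss, computed from the values of the
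model on a few independent transitions, without a target network, an adversary,
a kernel, or double sampling.

They do, because they satisfy both a forward and a backward Bellman equation.
Pairing the two gives an explicit, strongly convex quadratic loss. It is exact
on-policy for every process if the discount factor satisfies
$\gamma<1/\sqrt2$, and for every $\gamma$ under a sector condition weaker than
reversibility.

The constant $1/\sqrt2$ is sharp. From this value on, no quadratic loss is
exact, and no loss of bounded curvature, convex or not, controls the error
uniformly over processes, however many independent transitions it uses. With
trajectory segments instead of transitions, the shortest sufficient length is of
order $1/(1-\gamma)$.

The threshold can be crossed by giving up bounded curvature. From the
Bellman--Newton operator we build a polynomial loss of degree six, on two
transitions and four states, which is exact for every $\gamma<1$, on-policy or
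off-policy.
\end{abstract}

\tableofcontents

\section{Introduction, Overview of Results}

The \emph{successor state operator} $M=(\Id-\gamma P)^{-1}$ of a Markov process
$P$ records the discounted future of every state \cite{dayan}. Blier, Tallec and
Ollivier \cite{bto} represent it by a function $m(s,t)$ of two states. They
derive three updates for $m$, from the forward Bellman equation, the backward
Bellman equation, and the Bellman--Newton equation.

Each update moves the model toward a target built from the model itself. When
the process is reversible, forward temporal difference (TD) learning happens to
be the gradient descent of a fixed loss \cite[\S4.1.5]{bto}. Otherwise it is
not, and TD with a nonlinear model may diverge \cite{tvr}.

This leaves open whether some \emph{other} loss does the job. \emph{Is there a
function of the values of $m$ on a few independent transitions, whose
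expectation is minimized exactly at the true successor states, for every
process?} With such a loss:
\begin{itemize}
\item Training is ordinary stochastic gradient descent, for any architecture.
\item Each trained model receives a score on held-out data, so that models can
be compared.
\end{itemize}

The obvious candidate is the squared Bellman gap. It needs two independent
transitions out of the same state, which a dataset does not provide
\cite{baird}. But successor states have two Bellman gaps, a forward one and a
backward one. In their \emph{inner product}, the process acts once on each
argument of $m(s,t)$. So its quadratic part can be sampled from one transition
out of $s$ and an unrelated transition out of $t$. Two difficulties remain: the
linear part cannot be sampled, and an inner product need not be positive. The
first can be repaired. The second produces a threshold, which turns out to
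apply far beyond this particular construction.

\paragraph{Overview of results.}
A loss is \emph{exact} if the true successor density is its only minimizer. It
is \emph{stable} if a small excess loss forces a small $L^2$ error, uniformly
over processes (Definition~\ref{def:loss}).

\begin{itemize}
\item We give a quadratic loss on two independent transitions whose excess is
equivalent to the squared $L^2$ error (Theorem~\ref{thm:convex}). It applies
on-policy whenever the numerical range of $\Id-\gamma P$ lies in a sector of
half-angle less than $\pi/4$. Reversibility is the case of angle $0$. Every
process qualifies when $\gamma<1/\sqrt2$.

\item For any $\gamma$, we give such a loss on two trajectory segments of length
$h>2\gamma/(1-\gamma)$ (Theorem~\ref{thm:multistep}). It has no truncation bias.

\item If $\gamma^h\geq1/\sqrt2$, then no loss of bounded curvature on segments
of length $h$ is stable, and no quadratic one is exact
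(Theorem~\ref{thm:lower}). The number of segments is arbitrary, and convexity is
not assumed. So $1/\sqrt2$ is the precise threshold for single transitions, and
the segment length above is optimal up to a constant factor
(Corollary~\ref{cor:threshold}).

\item We give a loss of degree six on single transitions which is exact for
every $\gamma<1$, even off-policy, and stable on-policy
(Theorem~\ref{thm:bn}). It is not convex.
\end{itemize}
None of the constants depends on the number of states. All proofs are in the
appendices.

\paragraph{Some related work on losses for Bellman equations.}
The closest result is that of Ollivier \cite{ollivier}: for reversible
processes, TD descends a Dirichlet norm of the error. It is carried over to
successor states in \cite{bto}, and Theorem~\ref{thm:convex} extends that loss.
Brandfonbrener and Bruna \cite{bb} prove convergence of TD for nearly reversible
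processes, or with multi-step returns, provided the model is overparameterized
and sufficiently well conditioned. They do not obtain a loss that can be
sampled.

Sutton and Barto \cite[\S11.6]{sb} show that the Bellman error cannot be
recovered from the observed features of transitions. That concerns one
objective, whereas Theorem~\ref{thm:lower} concerns all objectives of bounded
curvature. The usual ways around double sampling add an ingredient: a second
learner \cite{maei,sbeed}, a tournament between pairs of candidates \cite{xj},
or a kernel on the state space \cite{fll}. The kernel loss is convex and exact.
However, it weights the Bellman gap by the eigenvalues of the kernel, which tend
to $0$, so it does not control the $L^2$ error.

For successor states, the losses in use either contain a target network
\cite{tro}, or are Monte Carlo losses on trajectories of unbounded length
\cite{crl}; see \cite{zje} for a recent account of both. Like \cite{bto}, we use
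the device of least-squares density ratio estimation \cite{khs}: expand a
square, and drop the term that does not depend on the model. Sector conditions
are classical \cite{kato}. Variational principles for non-reversible chains are
known in saddle-point form \cite{gl}. Losses depending on several independent
observations are studied in general in \cite{cfmw}. To our knowledge, the losses
below and the threshold are new.

\section{Notation for Processes and Losses}

Fix $0<\gamma<1$. A \emph{process} is a Markov kernel $P$ on a Polish state
space, together with a distribution $\rho$ from which states are sampled. We
assume that $P(s,\dd t)=p(s,t)\rho(\dd t)$ with $p\in L^2(\rho\otimes\rho)$. In
finite spaces we take $\rho>0$, and this is then automatic. The process is
\emph{on-policy} if $\rho$ is invariant under $P$.

\paragraph{Data model.}
A \emph{segment} of length $h$ is a trajectory $s_0,\dots,s_h$ with
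$s_0\sim\rho$ and $s_{i+1}\sim P(s_i,\cdot)$. A \emph{transition} $s\to s'$ is a
segment of length $1$.

\paragraph{Models as operators.}
A \emph{model} is a function $m\in L^2(\rho\otimes\rho)$. It defines a
Hilbert--Schmidt operator $X$ on $L^2(\rho)$ by
$(Xf)(s)=\E_{t\sim\rho}[m(s,t)f(t)]$. We write $\ip XY=\Tr(X^*Y)$ and
$\norm X^2=\ip XX$, so that $\norm X$ is the $L^2(\rho\otimes\rho)$ norm
$\norm m$. The operator norm is $\opnorm\cdot$. The symmetric and antisymmetric
parts of an operator are $X_\pm=\frac12(X\pm X^*)$.

Set $\Delta=\Id-\gamma P$ and $M=\Delta^{-1}=\sum_{n\geq0}\gamma^nP^n$.
On-policy, $\opnorm P=1$ and $\opnorm M=1/(1-\gamma)$. Off-policy, the series
still converges.\footnote{The operator $P^*$ is compact and preserves
positivity, and its spectral radius is at least $1$. By the Krein--Rutman
theorem, this radius is an eigenvalue with a nonnegative eigenfunction. Since
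$P^*$ preserves integrals, the radius is $1$.}
Following \cite{bto}, we model $M$ by $\Id+X$. The true value of $X$ is
$K=M-\Id$, whose density we call $\mstar$. The forward and backward Bellman
equations read
\begin{equation}\label{eq:bellman}
\Delta K=\gamma P,\qquad K\Delta=\gamma P.
\end{equation}
Throughout, $Z=X-K$ is the error of the model. The forward and backward Bellman
gaps are $\Delta Z$ and $Z\Delta$. For any reward $R\in L^2(\rho)$, the error on
the value function $MR$ is at most $\norm Z\,\norm R_{L^2(\rho)}$.

\paragraph{Losses.}
A loss sees the states only through the model. It may depend on $\gamma$, but
not on the process.

\begin{defi}[Exact and stable losses]\label{def:loss}
A \emph{loss} on $N$ segments of length $h$ is a real function $\ell$ of a
square table of size $N(h+1)$. Given a process, let $\omega$ consist of $N$
independent segments. Let $m[\omega]$ be the table of the values of $m$ on all
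ordered pairs of positions in $\omega$, and set
\[
L(m)=\E\,\ell(m[\omega]).
\]
The loss is \emph{exact} on a class of processes if, for each of them, $\mstar$
is the unique minimizer of $L$. It is \emph{stable} on the class if there is
$c>0$ such that, for each of them and every model $m$,
\[
L(m)-L(\mstar)\geq c\,\min\big(1,\norm{m-\mstar}^2\big).
\]
It has \emph{bounded curvature} if $\ell$ is $C^2$ with bounded second
derivatives. It is \emph{quadratic} if $\ell$ is a polynomial of degree at most
$2$.
\end{defi}

For a smooth parametric model $m_\theta$, the derivative
$\partial_\theta\,\ell(m_\theta[\omega])$ is an unbiased estimate of
$\partial_\theta L(m_\theta)$. Every occurrence of $\theta$ is differentiated.

\section{Convex Losses from the Two Bellman Equations}\label{sec:convex}

\subsection{Single Transitions}

On-policy, $\Delta_+\geq(1-\gamma)\Id$. We measure irreversibility by the
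\emph{sector constant}
\[
\tau=\opnorm{\Delta_+^{-1/2}\,\Delta_-\,\Delta_+^{-1/2}}.
\]
It is the tangent of the half-angle of the smallest sector around the positive
axis that contains the numerical range of $\Delta$. It vanishes if and only if
the process is reversible.

Given independent transitions $s\to s'$ and $t\to t'$, write
$a(u,v)=\frac12(m(u,v)-m(v,u))$ and define
\begin{align*}
\ell_1&=m(t,s)\big[m(s,t)-\gamma m(s',t)\big]-2\gamma\,m(s',s),\\
\ell_2&=a(s,t)\big[a(s,t)-\gamma a(s',t)-\gamma a(s,t')+\gamma^2a(s',t')\big]
-2\gamma\,a(s,s').
\end{align*}

\begin{thm}[A convex loss for successor states]\label{thm:convex}
For every process, the loss $\ell=\ell_1+\lambda\ell_2$ satisfies
\begin{equation}\label{eq:excess}
L(m)-L(\mstar)=\Tr(Z\Delta Z)+\lambda\,\ip{\Delta Z_-}{Z_-\Delta}.
\end{equation}
If the process is on-policy, $\tau<1$, and
$\lambda\geq 4/\big((1-\gamma)(1-\tau^2)\big)$, then $L$ is strongly convex and
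\[
\frac{1-\gamma}2\,\norm{m-\mstar}^2\leq L(m)-L(\mstar)
\leq(2+4\lambda)\,\norm{m-\mstar}^2.
\]
Every on-policy process has $\tau\leq\gamma/\sqrt{1-\gamma^2}$. So if
$\gamma<1/\sqrt2$, the choice $\lambda=8/(1-2\gamma^2)$ works for all of them.
\end{thm}

For a reversible process and a symmetric model, $\ell_2$ vanishes and
\eqref{eq:excess} becomes $\ip Z{\Delta Z}$. This is the Dirichlet loss of
\cite{ollivier,bto}.

In general, $\mstar$ is a saddle point of $\E\,\ell_1$, which curves upward
along symmetric errors and downward along antisymmetric errors. The second term
corrects the antisymmetric directions. It is the inner product of the forward
and backward gaps of $Z_-$. For $Z$ itself, this inner product would contain
$\ip X{PP^*+P^*P}$, which requires double sampling. But $PP^*+P^*P$ is
symmetric, so it drops out for $Z_-$.

The sector condition can hold for long horizons. The divergence example of
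Tsitsiklis and Van Roy \cite{tvr} uses the lazy walk around a directed triangle.
This process has $\tau=\sqrt3\,\gamma/(4-\gamma)<1/\sqrt3$, so the theorem covers
it for every $\gamma$.

\subsection{Multi-Step Segments}

Replacing $\gamma P$ with $\gamma^hP^h$ in Theorem~\ref{thm:convex} would learn
the successor states of the $h$-step process. To learn $\mstar$ itself, we
average over the number of steps. Define three polynomials in $P$,
\[
D=\Id-\frac1h\sum_{i=1}^h\gamma^iP^i,\qquad
T=\sum_{i=1}^h\frac{h+1-i}h\,\gamma^iP^i,\qquad
U=\frac{\Id-\gamma^hP^h}h,
\]
and let $D_i$, $T_i$, $U_i$ be their coefficients of $P^i$. Given independent
segments $(s_i)$ and $(t_j)$ of length $h$, set
\begin{equation}\label{eq:multistep}
\ell=m(s_0,t_0)\sum_{i,j=0}^h\big[D_iD_j\,m(s_i,t_j)+T_iU_j\,m(t_j,s_i)\big]
-2\sum_{i=1}^hT_i\,m(s_0,s_i).
\end{equation}

\begin{thm}[A convex multi-step loss]\label{thm:multistep}
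Let $\alpha=\gamma/(h(1-\gamma))$, and assume $\alpha<1/2$. For every on-policy
process, the expectation $L$ of \eqref{eq:multistep} is strongly convex, and
\[
(1-\alpha)(1-2\alpha)\,\norm{m-\mstar}^2\leq L(m)-L(\mstar)
\leq(1+5\alpha)\,\norm{m-\mstar}^2.
\]
\end{thm}

A Monte Carlo loss truncated after $h$ steps has the wrong minimizer for every
$h$. Here the minimizer is correct as soon as $\alpha<1/2$, and longer segments
only improve the constants.

\subsection{Consequences for Function Approximation}

\begin{cor}[Arbitrary parametric families]\label{cor:param}
In the setting of either theorem, let $c$ and $C$ be the lower and upper
constants. Let $\theta\mapsto m_\theta\in L^2(\rho\otimes\rho)$ be any $C^1$
family of models.
\begin{enumerate}
\item If $\hat\theta$ minimizes $L(m_\theta)$, then
$\norm{m_{\hat\theta}-\mstar}^2\leq\frac Cc\inf_\theta\norm{m_\theta-\mstar}^2$.
\item Along the gradient flow $\theta_t$ of $L(m_\theta)$, we have
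$\norm{m_{\theta_t}-\mstar}^2\leq\frac Cc\norm{m_{\theta_0}-\mstar}^2$.
\item If the state space is finite and
$(\partial_\theta m_\theta)(\partial_\theta m_\theta)^*\geq\mu\Id$ along the
flow, then the previous bound holds with an extra factor $e^{-4c\mu t}$.
\end{enumerate}
\end{cor}

So the model cannot diverge, whatever the architecture. In contrast with the
convergence theorem for TD in \cite{bb}, the last statement does not restrict
the condition number of the tangent kernel.

\section{The Threshold}\label{sec:lower}

The loss of Theorem~\ref{thm:convex} stops working at angle $\pi/4$ because it
contains $\Delta$ twice, and the two angles add up. One might hope to do better
with more transitions, or with a nonlinear function of the model values. Within
bounded curvature, neither helps.

\begin{thm}[No stable loss of bounded curvature for long horizons]
\label{thm:lower}
Assume $\gamma^h\geq1/\sqrt2$. Let $\ell$ be a loss on $N$ segments of length
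$h$, and consider the class of finite on-policy processes.
\begin{enumerate}
\item[(a)] If $\ell$ has bounded curvature, it is not stable.
\item[(b)] If $\ell$ is quadratic, it is not exact.
\item[(c)] If $\ell$ is $C^2$ and $N\leq2$, it is not stable.
\end{enumerate}
\end{thm}

Statements (a) and (c) remain true if we only allow transition matrices with
positive entries. Indeed, the stability inequality passes to the limit
$\delta\to0$ for the processes $(1-\delta)P(s,\cdot)+\delta\rho$.

\begin{cor}[The threshold]\label{cor:threshold}
For single transitions and the class of all on-policy processes, the following
are equivalent:
\begin{enumerate}
\item $\gamma<1/\sqrt2$.
\item There is an exact quadratic loss.
\item There is a stable loss of bounded curvature.
\item There is a stable $C^2$ loss on two transitions.
\end{enumerate}
For every $\gamma$, the smallest segment length $h_\star$ that admits a stable
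loss of bounded curvature satisfies
\[
\frac{\ln2}2\,\frac\gamma{1-\gamma}<h_\star\leq\frac{2\gamma}{1-\gamma}+1.
\]
\end{cor}

The proof of Theorem~\ref{thm:lower} considers two rarely visited regions with
no path between them. We study the Hessian of $L$ with respect to $m(s,t)$, for
$s$ in the first region and $t$ in the second. Bounded curvature implies that
only one segment per region contributes, to leading order. We then open a rare
passage between the regions. This changes $\mstar(s,t)$ even when $s$ and $t$
are too far from the passage for their segments to cross it. The minimizer of
$L$ has to follow, which imposes linear equations on the Hessian. For
$\gamma^h\geq1/\sqrt2$, these equations have no positive definite solution.

\section{A Bellman--Newton Loss for Every Discount Factor}\label{sec:bn}

\subsection{The Loss}

By Theorem~\ref{thm:lower}, a stable $C^2$ loss for long horizons must have
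unbounded curvature and must use more than two independent samples. Products of
$X$ with itself have both features.

The Bellman--Newton increment of \cite[\S7.2]{bto} is $M-M\Delta M$, and it
vanishes at the true $M$. If we apply the same formula to $K=M-\Id$ instead,
then \eqref{eq:bellman} gives
\begin{equation}\label{eq:riccati}
K-K\Delta K=\gamma P.
\end{equation}
The gap $E_1=X-X\Delta X-\gamma P$ has a useful property: each $P$ in it either
stands alone, or lies between two factors $X$. Hence $\norm{E_1}^2$ can be
sampled, up to an additive constant. Equation \eqref{eq:riccati} has other
solutions than $K$, so we add a second gap, $E_2=X(\Delta X-\gamma P)X$. Its
squared norm is a kernel loss in the spirit of \cite{fll}, with the model
supplying the kernel.

Sample two transitions $u\to u'$ and $v\to v'$, and four states
$s,t,x,y\sim\rho$, all independently. (A state counts as a transition whose
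endpoint is ignored.) Set
\begin{align*}
e_u(s,t)&=m(s,t)-m(s,u)\big[m(u,t)-\gamma m(u',t)\big],\\
r_{u,x}(s,t)&=m(s,u)\Big(\big[m(u,x)-\gamma m(u',x)\big]m(x,t)-\gamma m(u',t)\Big),
\end{align*}
and
\begin{equation}\label{eq:bnloss}
\ell=e_u(s,t)\,e_v(s,t)-2\gamma\,e_u(v,v')+r_{u,x}(s,t)\,r_{v,y}(s,t).
\end{equation}

\begin{thm}[An exact loss for every $\gamma$, on-policy or off-policy]
\label{thm:bn}
For every $\gamma<1$ and every process, the loss \eqref{eq:bnloss} satisfies
\[
L(m)-L(\mstar)=\norm{E_1}^2+\norm{E_2}^2
\geq\frac{\min\big(1,\norm{m-\mstar}^2\big)}{8\,\opnorm M^4}.
\]
In particular it is exact on all processes. It is stable on the on-policy ones,
with $c=(1-\gamma)^4/8$.
\end{thm}

Neither gap suffices alone; for instance, $E_2$ vanishes at $X=0$. Together they
determine the ordinary Bellman gap, through the identity
\begin{equation}\label{eq:bezout}
\Delta X-\gamma P=E_1(\Id+X)+E_2.
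\end{equation}

\subsection{Discussion: What These Losses Do and Do Not Provide}

The loss \eqref{eq:bnloss} scores any model from single off-policy transitions,
and its global minimum is correct. It can have other local minima. With a single
state, $m$ is a number and the excess loss is
$\big((1-m)^2+m^4\big)\big((1-\gamma)m-\gamma\big)^2$, which has a second local
minimum when $\gamma$ is close to $1$. Its samples have finite variance for
bounded models, but a polynomial of degree six can be very noisy.

The losses of Section~\ref{sec:convex} are convex and have low degree. Their
guarantees need on-policy data and, for long horizons, either a sector condition
or long segments. All our results concern a fixed policy, and we have not tested
these losses in experiments.

Theorem~\ref{thm:lower} leaves two possibilities open above the threshold: a
convex loss of unbounded curvature, and a non-quadratic loss of bounded
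curvature which is exact without being stable. We also do not know whether
degree four would suffice in Theorem~\ref{thm:bn}.

\appendix

\section{Proofs for Sections~\ref{sec:convex} and~\ref{sec:bn}: The Three Losses}

For independent segments $(s_i)$ and $(t_j)$, the density of $P^iX(P^*)^j$ at
$(s_0,t_0)$ is $\E[m(s_i,t_j)\mid s_0,t_0]$. For $i\geq1$, we have
$\ip{P^i}X=\E\,m(s_0,s_i)$. These two facts translate each loss into operators.
The expectation of each monomial is the trace of a product of at least two
Hilbert--Schmidt operators. The same is true with $|m|$ in place of $m$, so all
expectations converge absolutely. Below, ``const'' denotes a quantity that does
not depend on $m$.

\paragraph{Proof of Theorem~\ref{thm:convex}.}
Let $q(W)=\ip W{\Delta W\Delta^*}=\ip{\Delta W}{W\Delta}$. The function $a$ is
the density of $X_-$, so
\[
\E\,\ell_1=\Tr(X\Delta X)-2\gamma\Tr(PX),\qquad
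\E\,\ell_2=q(X_-)-2\gamma\ip P{X_-}.
\]
Expanding $Z=X-K$ and using both equations in \eqref{eq:bellman}, we get
$\Tr(Z\Delta Z)=\E\,\ell_1+\text{const}$. The same equations give
\begin{align*}
2\Delta K_-\Delta^*&=\gamma P\Delta^*-\gamma\Delta P^*=2\gamma P_-,\\
2\Delta^*K_-\Delta&=\gamma\Delta^*P-\gamma P^*\Delta=2\gamma P_-.
\end{align*}
Therefore
\[
q(Z_-)=q(X_-)-\ip{X_-}{\Delta K_-\Delta^*+\Delta^*K_-\Delta}+q(K_-)
=\E\,\ell_2+\text{const}.
\]
This proves \eqref{eq:excess}, since both sides vanish at $Z=0$.

Now let the process be on-policy. Set $S=\Delta_+^{1/2}$ and
$J=S^{-1}\Delta_-S^{-1}$. Then $\Delta=S(\Id+J)S$, the operator $J$ is
antisymmetric, and $\opnorm J=\tau<1$. Since $Z^*=Z_+-Z_-$,
\begin{align*}
\Tr(Z\Delta Z)&=\ip{SZ_+-SZ_-}{(\Id+J)(SZ_++SZ_-)}\\
&=\norm{SZ_+}^2-\norm{SZ_-}^2+2\ip{SZ_+}{JSZ_-}\\
&\geq\tfrac12\norm{SZ_+}^2-3\norm{SZ_-}^2.
\end{align*}
Put $W=SZ_-S$. By antisymmetry of $J$, we have $\ip W{JW}=\ip W{WJ}=0$. Thus
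\[
q(Z_-)=\ip W{(\Id+J)W(\Id-J)}=\norm W^2-\ip W{JWJ}\geq(1-\tau^2)\norm W^2.
\]
Since $S^2\geq(1-\gamma)\Id$, we have $\norm W^2\geq(1-\gamma)\norm{SZ_-}^2$. So
$\lambda q(Z_-)\geq4\norm{SZ_-}^2$, and
\[
L(m)-L(\mstar)\geq\tfrac12\norm{SZ_+}^2+\norm{SZ_-}^2
\geq\tfrac{1-\gamma}2\norm Z^2.
\]
As $L$ is quadratic, it is strongly convex. The upper bound follows from
\eqref{eq:excess} and $\opnorm\Delta\leq2$.

Finally, take a complex unit vector $f$. The number $\ip f{\Delta f}$ lies in
the disc of center $1$ and radius $\gamma$. On this disc,
$|\mathrm{Im}|\leq\gamma(1-\gamma^2)^{-1/2}\,\mathrm{Re}$. This says that
$|\ip{Sf}{JSf}|\leq\gamma(1-\gamma^2)^{-1/2}\norm{Sf}^2$. Since $S$ is
invertible and $J$ is skew-Hermitian, $\tau\leq\gamma/\sqrt{1-\gamma^2}$. For
$\gamma<1/\sqrt2$ it follows that
$(1-\gamma)(1-\tau^2)\geq(1-2\gamma^2)/(1+\gamma)$, so $\lambda=8/(1-2\gamma^2)$
is large enough.\qed

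\paragraph{Proof of Theorem~\ref{thm:multistep}.}
For $i\geq1$ we have $\E[m(s_0,t_0)m(t_j,s_i)]=\ip{P^i}{XP^jX}$. Since $T_0=0$,
\[
L(m)=\ip{XD}{DX}+\ip T{XUX}-2\ip TX.
\]
Let $Q=\Id-D$. From $(\Id-\gamma^jP^j)K=\sum_{i=1}^j\gamma^iP^i$ we obtain
$DK=KD=T$ and $UK=KU=Q$. Hence
\begin{align*}
\ip{ZD}{DZ}&=\ip{XD}{DX}-2\ip TX+\ip T{QX+XQ}+\text{const},\\
\ip T{ZUZ}&=\ip T{XUX}-\ip T{QX+XQ}+\text{const}.
\end{align*}
Adding these lines gives
\[
L(m)-L(\mstar)=\ip{ZD}{DZ}+\ip T{ZUZ}.
\]

Set $b=\alpha(1-\gamma^h)<1/2$. Summing the absolute values of the coefficients,
\[
\opnorm Q\leq b,\qquad\opnorm T\leq(1-b)h\alpha,\qquad
\opnorm U\leq(1+\gamma^h)/h.
\]
So $|\ip T{ZUZ}|\leq(1-b)\alpha(1+\gamma^h)\norm Z^2$. On the other hand,
\begin{align*}
2\ip{ZD}{DZ}&=\norm{Z-QZ-ZQ}^2+\norm Z^2-\norm{QZ}^2-\norm{ZQ}^2\\
&\geq\big((1-2b)^2+1-2b^2\big)\norm Z^2=2(1-b)^2\norm Z^2.
\end{align*}
As $b+\alpha(1+\gamma^h)=2\alpha$, the excess loss is at least
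$(1-b)(1-2\alpha)\norm Z^2$. Since $b\leq\alpha$, this gives the lower bound and
strong convexity. The excess loss is at most
$((1+\alpha)^2+2\alpha)\norm Z^2\leq(1+5\alpha)\norm Z^2$.\qed

\paragraph{Proof of Corollary~\ref{cor:param}.}
The first two statements follow from the two-sided bound, since $L$ does not
increase along its gradient flow. For the third, write
$L(m)-L(\mstar)=\ip Z{\mathcal AZ}$ with $\mathcal A$ self-adjoint and
$\mathcal A\geq c$. Along the flow,
\[
\frac{\dd L}{\dd t}=-\big|(\partial_\theta m_\theta)^*\,2\mathcal AZ\big|^2
\leq-4\mu\norm{\mathcal AZ}^2\leq-4c\mu\,\big(L(m_\theta)-L(\mstar)\big),
\]
and we conclude by Gr\"onwall's lemma.\qed

\paragraph{Proof of Theorem~\ref{thm:bn}.}
Averaged over $u\to u'$, the function $e_u$ is the density of $X-X\Delta X$.
Averaged over $u\to u'$ and $x$, the function $r_{u,x}$ is the density of $E_2$.
By independence,
\begin{align*}
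L(m)&=\norm{X-X\Delta X}^2-2\gamma\ip P{X-X\Delta X}+\norm{E_2}^2\\
&=\norm{E_1}^2+\norm{E_2}^2-\gamma^2\norm P^2.
\end{align*}
Both gaps vanish at $X=K$, because $\Delta K=\gamma P$ and
$K-K\Delta K=K-\gamma KP=K\Delta=\gamma P$. This proves the equality in the
theorem.

To check \eqref{eq:bezout}, expand
\begin{align*}
E_1(\Id+X)&=X+X^2-X\Delta X-X\Delta X^2-\gamma P-\gamma PX,\\
E_2&=X\Delta X^2-\gamma XPX.
\end{align*}
Since $X\Delta X+\gamma XPX=X^2$, the sum is $\Delta X-\gamma P$.

Now $\Delta X-\gamma P=\Delta Z$ and $\Id+X=M+Z$. So \eqref{eq:bezout} reads
$Z=M(E_1M+E_1Z+E_2)$. Let $\kappa=\opnorm M\geq1$. Then
\[
\norm Z\leq\kappa^2\norm{E_1}+\kappa\norm{E_1}\,\norm Z+\kappa\norm{E_2}.
\]
If $\norm{E_1}\leq1/(2\kappa)$, this gives
$\norm Z\leq2\kappa^2(\norm{E_1}+\norm{E_2})$, hence
$\norm Z^2\leq8\kappa^4(\norm{E_1}^2+\norm{E_2}^2)$. Otherwise,
$\norm{E_1}^2>1/(4\kappa^2)\geq1/(8\kappa^4)$.\qed

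\section{Proofs for Section~\ref{sec:lower}: The Threshold}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Suppose that $\ell$ is a counterexample to (a), (b) or (c). In each case $\ell$
is $C^2$, and $\mstar$ minimizes $L$ for every finite on-policy process. By
adding an unused segment if necessary, we may assume $N\geq2$.

\medskip\noindent\emph{Step 1: The process.}
Let $d=2h+1$ and $\Omega=(\mathbb Z/8h\mathbb Z)\times\{\pm1\}^d$. We call the
first coordinate the \emph{layer}. Let $B$ be the transition matrix on $\Omega$
which advances the layer and shifts the signs, as in a de Bruijn graph:
\[
(n;b_1,\dots,b_d)\ \longrightarrow\ (n+1;b_2,\dots,b_d,b),
\qquad b\text{ a uniform random sign}.
\]
It is doubly stochastic, and $B^\top$ moves $(n;b_1,\dots,b_d)$ to
$(n-1;b,b_1,\dots,b_{d-1})$. Write $B^{(i)}=B^i$ for $i\geq0$, and
$B^{(i)}=(B^\top)^{-i}$ for $i<0$. Let $G=(\Id-\gamma B)^{-1}$.

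All segments look the same to $G$: if $s_0,\dots,s_h$ is a possible trajectory
of $B$, then
\begin{equation}\label{eq:homog}
G(s_k,s_l)\text{ depends only on }k\text{ and }l.
\end{equation}
Indeed, $B^n(s_k,s_l)=0$ unless $n\equiv l-k$ modulo $8h$. If $n=l-k$, this
entry is $2^{-n}$. Any other such $n\geq0$ is at least $7h\geq d$, and the entry
is then $2^{-d}$.

Our process $P_0$ has state space $\Omega_1\sqcup\Omega_2\sqcup\{*\}$. It
follows $B$ on each of two copies $\Omega_1,\Omega_2$ of $\Omega$, and $*$ is
absorbing. The invariant distribution $\rho$ gives mass
$\varepsilon\leq1/(4|\Omega|)$ to each state of the copies, and the rest to $*$.
The density $\mstar$ equals $(G-\Id)/\varepsilon$ inside each copy and vanishes
between different components. Below, $O(\cdot)$ refers to $\varepsilon\to0$,
with $\ell,N,h,\gamma$ fixed.

\medskip\noindent\emph{Step 2: The Hessian between the two copies.}
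Let $z,z'$ be functions supported on $\Omega_1\times\Omega_2$. We view them as
$\Omega\times\Omega$ matrices and write $z\cdot z'=\sum_{s,t}z(s,t)z'(s,t)$. The
Hessian of $L$ at $\mstar$ is
\[
\mathcal H(z,z')=\E\big[\nabla^2\ell(\mstar[\omega])(z[\omega],z'[\omega])\big].
\]
Each segment stays in one component, so $z[\omega]=0$ unless both copies receive
a segment. The event that three or more segments fall in the copies has
probability $O(\varepsilon^3)$. It contributes $O(\varepsilon^3)$ in cases (a)
and (b), where $\nabla^2\ell$ is bounded. It is empty in case (c).

In the remaining events, one segment $(s_k)$ lies in $\Omega_1$, another one
$(t_l)$ lies in $\Omega_2$, and all the others stay at $*$. Fix the indices of
these two segments. By \eqref{eq:homog}, the table $\mstar[\omega]$ is then
deterministic, and so is $\nabla^2\ell(\mstar[\omega])$. The event has
probability $\varepsilon^2|\Omega|^2(1-2\varepsilon|\Omega|)^{N-2}$.
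Conditionally on it, the two segments are independent stationary trajectories of
$B$, so
\[
\E\big[z(s_k,t_l)\,z'(s_{k'},t_{l'})\big]
=|\Omega|^{-2}\;z\cdot\big(B^{(k'-k)}z'B^{(l-l')}\big).
\]
Summing over segments and positions, we obtain real numbers $c^\varepsilon_{ij}$,
independent of $z$ and $z'$, such that
\begin{equation}\label{eq:hess}
\mathcal H(z,z')=\varepsilon^2\sum_{i,j=-h}^hc^\varepsilon_{ij}\;
z\cdot\big(B^{(i)}z'B^{(j)}\big)+O(\varepsilon^3).
\end{equation}
Symmetry of $\nabla^2\ell$ gives $c^\varepsilon_{ij}=c^\varepsilon_{-i,-j}$.

In cases (a) and (b), the $c^\varepsilon_{ij}$ are bounded. Let $c_{ij}$ be
their limit along some sequence $\varepsilon\to0$. In case (c) there is no
remainder in \eqref{eq:hess}; we fix one $\varepsilon$ and set
$c_{ij}=c^\varepsilon_{ij}$. Define the symmetric operator
\[
\mathcal Cz=\sum_{i,j=-h}^hc_{ij}\,B^{(i)}zB^{(j)}.
\]
It preserves the space $\mathcal Z$ of matrices whose rows and columns sum to
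zero.

We claim that $\mathcal C$ is positive definite on $\mathcal Z$. In cases (a)
and (c), stability with constant $c$ gives
$\mathcal H(z,z)\geq2c\,\varepsilon^2\,z\cdot z$, and the claim follows from
\eqref{eq:hess}.

In case (b), $\nabla^2\ell$ is constant, and $\mathcal H(z,z)$ is a linear
combination of terms $\E[z(u,v)z(\bar u,\bar v)]$, where $u,v,\bar u,\bar v$ are
the states at four positions. Such a term vanishes if $u$ or $\bar u$ shares a
segment with $v$ or $\bar v$, since no segment meets both copies. Otherwise, if
$u$ and $\bar u$ lie in different segments, then $u$ is independent of the other
three states, and averaging over $u$ gives $0$ for $z\in\mathcal Z$. The same
holds for $v$ and $\bar v$. The terms that remain are those that define
$\mathcal C$, so $\mathcal H(z,z)=\varepsilon^2\,z\cdot\mathcal Cz$ on
$\mathcal Z$. A quadratic function with a unique minimizer has a positive
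definite Hessian. This proves the claim.

For $\zeta^{8h}=1$, let $\chi_\zeta(n;b_1,\dots,b_d)=\zeta^n$. Then
$B^{(i)}\chi_\zeta=\zeta^i\chi_\zeta$ for all $i$. If $\zeta,\xi\neq1$, the
matrix $\chi_\zeta\chi_\xi^\top$ is an eigenvector of $\mathcal C$ in the
complexification of $\mathcal Z$. Its eigenvalue is therefore real and positive:
\begin{equation}\label{eq:positive}
\hat c(\zeta,\xi):=\sum_{i,j=-h}^hc_{ij}\,\zeta^i\xi^{-j}>0
\qquad\text{whenever }\zeta^{8h}=\xi^{8h}=1,\quad\zeta,\xi\neq1.
\end{equation}

\medskip\noindent\emph{Step 3: Opening a passage.}
Let
\[
\mathcal E=\{(x_{-h},\dots,x_h)\in\mathbb C^{2h+1}:\
x_i=\gamma x_{i+1}\text{ for }0\leq i<h\}.
\]
We show that
\begin{equation}\label{eq:constraint}
\sum_{i,j=-h}^hc_{ij}\,x_iy_j=0\qquad\text{for all }x,y\in\mathcal E.
\end{equation}

For $0\leq k\leq2h$, define two functions on $\Omega$ by
\[
\varphi_k=\one_{n=-k}\;b_{k+1},\qquad\psi_k=\one_{n=k+1}\;b_{d-k},
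\]
and set $\varphi_k=\psi_k=0$ for other integers $k$. Each step of $B$ or
$B^\top$ shifts the signs and brings in a sign of mean zero. Hence
$B^{(i)}\varphi_k=\varphi_{k+i}$ and $B^{(-j)}\psi_k=\psi_{k+j}$, for
$0\leq k\leq2h$ and all integers $i,j$. In particular,
\[
f:=G\varphi_0=\sum_{k=0}^{2h}\gamma^k\varphi_k,\qquad
g:=G^\top\psi_0=\sum_{k=0}^{2h}\gamma^k\psi_k.
\]

For $\sigma=\pm1$, let $\tilde P^\sigma$ agree with $P_0$, except that from a
state $u$ in layer $0$ of either copy, it jumps to a state $v$ in layer $1$ of
the other copy. The jump has probability $2^{-d}$ if $u\in\Omega_2$, and
$2^{-d}(1+\sigma\varphi_0(u)\psi_0(v))$ if $u\in\Omega_1$. This matrix is doubly
stochastic on $\Omega_1\sqcup\Omega_2$. So $\rho$ is invariant for
\[
P^\sigma_\eta=(1-\eta)P_0+\eta\tilde P^\sigma,\qquad0\leq\eta\leq1.
\]
Let $m^\sigma_\eta$ be the true density for this process, and let
$\pi^\sigma_\eta(\omega)$ be the probability of sampling $\omega$. A dot will
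denote the right derivative in $\eta$ at $0$. The matrix
$\tilde P^{+1}-\tilde P^{-1}$ equals $2^{1-d}\varphi_0\psi_0^\top$ on
$\Omega_1\times\Omega_2$ and vanishes elsewhere. Since $\dot M=\gamma M\dot PM$,
\begin{equation}\label{eq:mdot}
\dot m^{+1}-\dot m^{-1}=\gamma\,2^{1-d}\,\varepsilon^{-1}fg^\top
\quad\text{on }\Omega_1\times\Omega_2,\quad\text{and }0\text{ elsewhere}.
\end{equation}

Fix $a,a'\in\{0,\dots,h\}$. Let $s\in\Omega_1$ be the state of layer $-(2h-a)$
whose signs are all $+1$. Let $t\in\Omega_2$ be the state of layer $2h-a'+1$
whose signs are all $+1$. Let $z$ be the indicator of the pair $(s,t)$. Since
$m^\sigma_\eta$ minimizes the expected loss of its process,
\[
\sum_\omega\pi^\sigma_\eta(\omega)\,\nabla\ell(m^\sigma_\eta[\omega])(z[\omega])=0
\qquad\text{for }0\leq\eta\leq1.
\]
Differentiating at $\eta=0$,
\begin{equation}\label{eq:diff}
\nabla^2L(\mstar)(z,\dot m^\sigma)
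=-\sum_\omega\dot\pi^\sigma(\omega)\,\nabla\ell(\mstar[\omega])(z[\omega]).
\end{equation}

Expand $\dot\pi^\sigma(\omega)$ by the product rule over the $N$ segments, and
consider a nonzero term on the right of \eqref{eq:diff}. The differentiated
segment lies in the copies and contains a step from layer $0$ to layer $1$. Its
layers thus belong to $\{1-h,\dots,h\}$, and it visits neither $s$ nor $t$. The
other segments follow $P_0$. Since $z[\omega]\neq0$, one of them visits $s$ and
a different one visits $t$. So at least three segments start in the copies.

In case (c) this is impossible, and the right side of \eqref{eq:diff} is $0$. In
cases (a) and (b), each term has a probability factor $O(\varepsilon^3)$.
Moreover $\nabla\ell(\mstar[\omega])=O(1/\varepsilon)$, because
$\mstar=O(1/\varepsilon)$ and $\nabla^2\ell$ is bounded. So the right side is
$O(\varepsilon^2)$.

Subtract the equations \eqref{eq:diff} for $\sigma=\pm1$ and use
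\eqref{eq:mdot}. We find that $\mathcal H(z,fg^\top)$ is $O(\varepsilon^3)$ in
cases (a) and (b), and $0$ in case (c). In all cases, \eqref{eq:hess} yields
\[
0=z\cdot\mathcal C(fg^\top)=\sum_{i,j=-h}^hc_{ij}\,(B^{(i)}f)(s)\,(B^{(-j)}g)(t).
\]
Now $\varphi_k(s)=\one_{k=2h-a}$ and $\psi_k(t)=\one_{k=2h-a'}$. So for
$|i|,|j|\leq h$,
\[
(B^{(i)}f)(s)=\gamma^{2h-a}\,\gamma^{-i}\one_{i\geq-a},\qquad
(B^{(-j)}g)(t)=\gamma^{2h-a'}\,\gamma^{-j}\one_{j\geq-a'}.
\]
The $h+1$ vectors $(\gamma^{-i}\one_{i\geq-a})_i$, for $0\leq a\leq h$, form a
basis of $\mathcal E$. This proves \eqref{eq:constraint}.

\medskip\noindent\emph{Step 4: The contradiction.}
Let $\nu=(1+\sqrt{-1})/\sqrt2$, a primitive eighth root of unity, and let
$\beta=\gamma^h$. Let $\Gamma_+$ and $\Gamma_-$ be the sets of $h$-th roots of
$\nu$ and of $\bar\nu$. Their elements are $8h$-th roots of unity different from
$1$. Set
\[
A(\zeta)=\sum_{k=0}^{h-1}\gamma^k\zeta^k=\frac{1-\beta\zeta^h}{1-\gamma\zeta},
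\]
which does not vanish on the unit circle. For $\zeta\in\Gamma_\pm$, define the
weight
\[
w_\zeta=\pm\frac{\overline{A(\zeta)}}{1-\gamma\zeta}
=\pm\frac{|A(\zeta)|^2}{1-\beta\zeta^h},
\]
and let $x_i=\sum_{\zeta\in\Gamma_+\cup\Gamma_-}w_\zeta\,\zeta^i$.

We first check that $x\in\mathcal E$. For $0\leq i<h$,
\[
x_i-\gamma x_{i+1}=\sum_{\zeta\in\Gamma_+}\overline{A(\zeta)}\,\zeta^i
-\sum_{\zeta\in\Gamma_-}\overline{A(\zeta)}\,\zeta^i.
\]
On the unit circle, $\overline{A(\zeta)}\zeta^i=\sum_{k=0}^{h-1}\gamma^k\zeta^{i-k}$.
A power $\zeta^n$ with $0<|n|<h$ sums to zero over each of $\Gamma_+$ and
$\Gamma_-$. So both sums equal $h\gamma^i$, and they cancel.

The complex conjugate $\bar x$ also belongs to $\mathcal E$. Apply
\eqref{eq:constraint} to $x$ and $\bar x$, and take real parts:
\begin{equation}\label{eq:final}
\sum_{\zeta,\xi\in\Gamma_+\cup\Gamma_-}
\mathrm{Re}(w_\zeta\overline{w_\xi})\;\hat c(\zeta,\xi)=0.
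\end{equation}
If $\zeta$ and $\xi$ belong to the same set, $w_\zeta\overline{w_\xi}$ is a
positive real number. If they belong to different sets,
$\mathrm{Re}(w_\zeta\overline{w_\xi})$ is a positive multiple of
\[
-\mathrm{Re}\big((1-\beta\nu)^2\big)=\sqrt2\,\beta-1,
\]
which is nonnegative because $\gamma^h\geq1/\sqrt2$. By \eqref{eq:positive}, the
left side of \eqref{eq:final} is positive. This is a contradiction.\qed

\paragraph{Proof of Corollary~\ref{cor:threshold}.}
If $\gamma<1/\sqrt2$, the loss of Theorem~\ref{thm:convex} is quadratic and
stable, and it uses two transitions. So the first statement implies the other
three. The converse implications are Theorem~\ref{thm:lower} with $h=1$.

Theorem~\ref{thm:multistep} applies with
$h=\lfloor2\gamma/(1-\gamma)\rfloor+1$, which gives the upper bound on
$h_\star$. Theorem~\ref{thm:lower} gives $\gamma^{h_\star}<1/\sqrt2$, and the
lower bound follows from $\ln(1/\gamma)\leq(1-\gamma)/\gamma$.\qed

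\end{document}
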